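# The Exact Price of Random Projections in Locally Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ProjUnit protocol of Asi, Feldman, Nelson, Nguyen and Talwar estimates the mean of $n$ unit vectors in $\mathbb R^d$ by projecting each vector to $k$ dimensions, normalizing it, and privatizing the result. We determine how far this approach can be improved. For all sufficiently large $k$ and all $d\ge 2k$, debiased ProjUnit is *exactly* optimal among unbiased $\varepsilon$-private protocols that use $k$ public linear measurements per client if and only if $\varepsilon\le\varepsilon^*(k,d)$. The competing protocols may be adaptive and interactive. The threshold is explicit, and equals $(\ln 2-3/8+o(1))k$ when $k\ll d$. We also show that for $\varepsilon\le k^{2/3}$, the best such protocol exceeds the unrestricted optimum by $(1/2+o(1))(d-k)/(kn)$, which is half the variance of a non-private projection. Finally, the additive error of the fast Hadamard-based variants is $\Theta(1/k^2)$. This improves the known $O(\log^2 d/k)$ bound, and no rescaling removes it.

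## 1 Introduction

In locally private mean estimation, $n$ clients hold vectors $v_1,\dots,v_n\in\mathbb S^{d-1}$, and an untrusted server wants to learn $\mu=\frac1n\sum_i v_i$. This is the step that private federated learning repeats in every round. A protocol is *$\varepsilon$-DP* if changing one input changes the probability of any event in the server's view by at most a factor $e^\varepsilon$. It is *unbiased* if its estimate satisfies $\mathbb E\hat\mu=\mu$ for all inputs. Its *error* is $\sup_{v_1,\dots,v_n}\mathbb E\|\hat\mu-\mu\|^2$.

Without resource constraints, the problem is well understood. Asi, Feldman and Talwar [AFT22] proved that PrivUnit [BDFKR18] has the smallest error among unbiased non-interactive protocols. We denote this error by $\mathsf{OPT}$. It has order $d/(n\min(\varepsilon,\varepsilon^2))$ for $\varepsilon\le d$ [BDFKR18, DR19]. PrivUnit sends $d$ numbers per client, and several works reduce this cost at some expense in accuracy or running time [CKO20, FT21, SCBKT22].

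Asi, Feldman, Nelson, Nguyen and Talwar [AFNNT23] proposed running the randomizer in a random $k$-dimensional subspace that the server knows. With random rotations, their ProjUnit protocol loses a factor $1+O((\varepsilon+\log k)/k)$. With the subsampled randomized Hadamard transform (SRHT) it is much faster, and their bound gains an additive term $O(\log^2d/k)$. They prove no lower bound for either loss, and leave open whether rescaling can debias the SRHT version. Their analysis also does not say whether normalizing is the best use of a projection. Normalizing discards the length of the projected vector, which tells the client how informative its subspace is.

The closest exact results concern other constraints or scalar data. Isik et al. [ICOWN23] study exact optimality under a budget of bits. Kalinin and Steinberger [KS24] show that privatizing only the sign of a scalar Gaussian maximizes Fisher information when $\varepsilon\le1$. The preprint [Exa27] finds the exact unbiased risk for bounded scalars when $\varepsilon\le0.712$. Like the last two works, we use a dual certificate, an approach that goes back to Kairouz, Oh and Viswanath [KOV16]. Lower bounds through conditional means, tight up to constants, appear in [BCO20]. Without privacy, Ben-Basat et al. [BKMPV26] analyze the bias of Hadamard-based quantizers.

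### 1.1 Contributions

Let $\mathsf{OPT}_k$ be the infimum of the error over unbiased $\varepsilon$-DP protocols in which each client reads its input through $k$ linear measurements known to the server. Section 2 gives the formal definition.

Our main result identifies exactly when debiased ProjUnit, with PrivUnit as its inner randomizer, attains $\mathsf{OPT}_k$. Let $r$ be the length of a random $k$-dimensional projection of a unit vector, divided by its expectation, and set
$$\varepsilon^*(k,d)=\ln\frac{\mathbb E(r-1/2)_+}{\mathbb E(1/2-r)_+}.\tag{1}$$
For large $k$ and $d\ge2k$, no protocol improves on ProjUnit by any amount when $\varepsilon\le\varepsilon^*$. For every larger $\varepsilon$ there is a strictly better protocol, in which a client sometimes abstains, and does so more often when $r<1/2$.

We then compare $\mathsf{OPT}_k$ with $\mathsf{OPT}$. For large $k$ and $d\ge 2k$, the difference is $\Theta(d/(kn))$ at *every* privacy level. In relative terms this is $\Theta(\min(\varepsilon,\varepsilon^2)/k)$ for $\varepsilon\le d$. So the $\varepsilon/k$ term of [AFNNT23] is necessary for $\varepsilon\ge1$, while the $(\log k)/k$ term can be removed. Lastly, we determine the additive error of the SRHT variants, including the correlated variant with a fast server.

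| | [AFNNT23] | This paper |
|---|---|---|
| Exact optimality | not addressed | if and only if $\varepsilon\le\varepsilon^*(k,d)$ (Theorem 2) |
| Excess error from projecting | $O\big(\frac{\varepsilon+\log k}{k}\big)\cdot\mathsf{OPT}$ | $(\frac12+o(1))\frac{d-k}{kn}$, upper and lower bound (Theorem 5) |
| Additive error of the SRHT | $O(\log^2d/k)$ | $\Theta(1/k^2)$ (Theorem 7) |

*Table 1: Results for large $k$ and $d\ge2k$. The upper bound in the second row assumes $\varepsilon\le k^{2/3}$.*

As in [AFT22], optimality is among unbiased protocols. We make no claim about measurements hidden from the server. Our proof of exact optimality uses compactness and does not say how large $k$ must be. The converse, and an explicit lower bound on $\mathsf{OPT}_k$, hold for all $2\le k<d$.

## 2 A lower bound framework for projection protocols

In a *$k$-projection protocol*, the parties may interact for any finite number of rounds, using public and private coins. The transcript $\Pi$ contains all messages, the public coins and the server's coins. Client $i$ accesses $v_i$ only by requesting at most $k$ inner products $\langle w,v_i\rangle$, where each direction $w$ is determined by the transcript so far. After orthonormalizing and padding, we may assume that these directions are the $k$ orthonormal rows of a matrix $W_i(\Pi)$. ProjUnit is such a protocol, since a client can announce its matrix first.

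Throughout, $2\le k\le d$, $\lambda=e^\varepsilon$ and $\kappa=1/(\lambda-1)$. Let $v$ be uniform on $\mathbb S^{d-1}$, let $P$ keep the first $k$ coordinates, and put
$$\rho=\mathbb E\|Pv\|,\qquad x=Pv/\rho,\qquad r=\|x\|,\qquad x_1=rT.$$
Then $\mathbb Er=1$. The variable $T$ is independent of $r$ and is distributed as a coordinate of a uniform point of $\mathbb S^{k-1}$. By Lemma 9 in the appendix,
$$\omega:=\rho^2d/k\in[1-\tfrac1{2k},\,1].\tag{2}$$

Call a law $\nu$ *admissible* if its density with respect to the law of $x$ is $L/\mathbb EL$ for some function $1\le L\le\lambda$. For any integrable $Z$,
$$\max_{1\le L\le\lambda}\mathbb E[ZL]=\mathbb EZ+\mathbb EZ_+/\kappa.\tag{3}$$
Let $G(\tau)=\mathbb E(T-\tau)_+$, and let $m=m_k\in(0,1)$ solve $G(m)=\kappa m$. (The number $m$ is an expectile of $T$, and (3) underlies the dual description of expectiles [BKMR14].) By (3), $\mathbb E[(T-m)L]\le0$ for all $1\le L\le\lambda$. Equality holds for $L=L_m(T)$, where
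$$L_\tau(t)=1+(\lambda-1)\mathbf 1\{t\ge\tau\}.$$

Algorithm 1 is the debiased protocol of [AFNNT23, Appendix B.1], with PrivUnit in place of its Gaussian approximation.

> **Algorithm 1: Debiased ProjUnit**
> 1. Client $i$ draws a uniformly random $W_i\in\mathbb R^{k\times d}$ with orthonormal rows and sets $u_i=W_iv_i/\|W_iv_i\|$.
> 2. It draws $y_i\in\mathbb S^{k-1}$ with density proportional to $L_m(\langle y_i,u_i\rangle)$ and sends $(W_i,y_i)$.
> 3. The server returns $\hat\mu=\frac1{n\rho m}\sum_iW_i^\top y_i$.

The protocol is $\varepsilon$-DP. By symmetry, $\mathbb E[W_i^\top y_i]$ is a multiple of $v_i$, and its inner product with $v_i$ is $\rho m$. So the protocol is unbiased, and its error is
$$\mathsf{Err}_k=\frac1n\Big(\frac1{\rho^2m_k^2}-1\Big).$$
For $k=d$ it is PrivUnit, and $\mathsf{OPT}=(m_d^{-2}-1)/n$.

The following theorem reduces optimality to an inequality between two means.

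**Theorem 1.** *We always have $\mathsf{OPT}_k\ge\frac1n\big(\frac d{km^2}-1\big)$. Moreover, $\mathsf{OPT}_k=\mathsf{Err}_k$ if every admissible $\nu$ satisfies*
$$(\mathbb E_\nu x_1)^2\le m^2\,(2\,\mathbb E_\nu r-1).\tag{4}$$

*Proof.* Fix a protocol and draw the inputs independently and uniformly.

First, $W_i(\Pi)v_i$ has the law of $Pv$. Indeed, fix all coins and all other inputs. Each direction is then a function of the earlier answers. Given those answers, the unmeasured component of $v_i$ is uniform on a sphere, so the claim follows by induction.

Second, expand the likelihood of $\Pi$ by the chain rule and group the factors by speaker. This gives a product $\prod_ip_i(\Pi,W_i(\Pi)v_i)$. (Densities exist because pure DP makes the transcript laws mutually absolutely continuous.) Hence the inputs are independent given $\Pi$, and $\mathbb E[v_i\mid\Pi]$ lies in the row space of $W_i(\Pi)$. By privacy, the conditional law $\nu_i$ of $W_i(\Pi)v_i/\rho$ is almost surely admissible. Therefore
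$$J_i:=\mathbb E\big\|\mathbb E[v_i\mid\Pi]\big\|^2=\rho^2\,\mathbb E\|\mathbb E_{\nu_i}x\|^2,\qquad \mathbb E\,\mathbb E_{\nu_i}r=1,\qquad\mathbb E\,\mathbb E_{\nu_i}r^2=\frac k{d\rho^2}.$$

Applying (3) conditionally on $r$ gives $\mathbb E_\nu x_1\le m\,\mathbb E_\nu r$ for admissible $\nu$. Rotations preserve admissibility, so $\|\mathbb E_\nu x\|^2\le m^2\mathbb E_\nu r^2$, and thus $J_i\le m^2k/d$. In the same way, (4) implies $J_i\le\rho^2m^2$.

Finally, suppose that $J_i\le J$ for all $i$. For $i\ne j$, conditional independence gives
$$\mathbb E\big\langle\mathbb E[v_i\mid\Pi],\mathbb E[v_j\mid\Pi]\big\rangle=\mathbb E\langle v_i,v_j\rangle=0,$$
so $\mathbb E\|\mathbb E[\mu\mid\Pi]\|^2\le J/n$. By unbiasedness and Cauchy–Schwarz,
$$\frac1n=\mathbb E\langle\hat\mu,\mu\rangle=\mathbb E\big\langle\hat\mu,\mathbb E[\mu\mid\Pi]\big\rangle\le\sqrt{\mathbb E\|\hat\mu\|^2\cdot J/n}.$$
Hence $\mathbb E\|\hat\mu-\mu\|^2=\mathbb E\|\hat\mu\|^2-1/n\ge(1/J-1)/n$, which proves both claims. ∎

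In particular, $\mathsf{OPT}_k\ge\mathsf{OPT}_d=\mathsf{OPT}$.

## 3 The exact threshold for optimality of ProjUnit

Taking $\mathbb E_\nu x_1=0$ in (4) suggests the condition that every admissible law have $\mathbb E_\nu r\ge1/2$. Let $K(z)=\mathbb E(z-r)_+$. By (1) and (3),
$$\varepsilon\le\varepsilon^*\iff K(1/2)\le\kappa/2\iff\mathbb E_\nu r\ge1/2\ \text{ for all admissible }\nu.\tag{5}$$
This one condition decides optimality.

**Theorem 2.** *There is an absolute constant $k_0$ such that for all $k\ge k_0$, $d\ge2k$, $n\ge1$ and $\varepsilon>0$,*
$$\mathsf{OPT}_k=\mathsf{Err}_k\iff\varepsilon\le\varepsilon^*(k,d).$$
*With $p=(d-k)/k$, uniformly over $d\ge2k$ as $k\to\infty$,*
$$\frac{\varepsilon^*(k,d)}k=\ln2-\frac p2\ln\Big(1+\frac3{4p}\Big)+o(1).$$

The limit ranges from about $0.413$ at $d=2k$ to $\ln2-3/8\approx0.318$ as $d/k\to\infty$. The equivalence follows from Theorem 1 and the next two propositions. The asymptotic formula is (8) below.

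**Proposition 3.** *If $2\le k<d$ and $\varepsilon>\varepsilon^*(k,d)$, then $\mathsf{OPT}_k<\mathsf{Err}_k$.*

**Proposition 4.** *If $k\ge k_0$, $d\ge2k$ and $\varepsilon\le\varepsilon^*(k,d)$, then every admissible law satisfies (4).*

### 3.1 Beating ProjUnit by abstaining

*Proof of Proposition 3.* Let $\ell(r)=\lambda$ for $r<1/2$ and $\ell(r)=1$ otherwise. Put $c_\tau=\mathbb EL_\tau(T)$. For small $\eta>0$, define $\tau(r)\ge m$ by
$$c_{\tau(r)}=(1-\eta\ell(r))\,c_m.$$
Since $T$ has a positive continuous density at $m$, we have $\tau(r)=m+O(\eta)$.

Change step 2 of Algorithm 1 as follows. A client with $\|Wv\|=\rho r$ sends $y=0$ with probability $\eta\ell(r)$. The remaining probability is spread over $\mathbb S^{k-1}$ with density $L_{\tau(r)}(\langle y,u\rangle)/c_m$ relative to the uniform law. The mass at zero lies in $\{\eta,\lambda\eta\}$ and the density lies in $\{1/c_m,\lambda/c_m\}$, so the protocol is $\varepsilon$-DP.

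For $\tau\ge m$,
$$\mathbb E[(T-m)L_\tau(T)]=-(\lambda-1)\,\mathbb E[(T-m)\mathbf 1\{m\le T<\tau\}]=O((\tau-m)^2).$$
By symmetry, it follows that $\mathbb E[W^\top y]=\beta v$ with $\beta=\rho m(1-\eta\,\mathbb E[r\ell(r)])+O(\eta^2)$. The server averages the unbiased estimates $W^\top y/\beta$. Their second moment is
$$\frac{1-\eta\,\mathbb E\ell(r)}{\beta^2}=\frac1{\rho^2m^2}\Big(1+\eta\,\mathbb E[(2r-1)\ell(r)]+O(\eta^2)\Big).$$
The coefficient of $\eta$ in parentheses is $2\mathbb E(r-1/2)_+-2\lambda\mathbb E(1/2-r)_+$, which is negative when $\varepsilon>\varepsilon^*$. ∎

### 3.2 Optimality below the threshold

A large-deviation estimate proves (4) only up to an additive $o(1)$. We use it to confine a counterexample to the neighborhoods of two points, and then prove an exact inequality near each point.

*Proof of Proposition 4.* Suppose there is a sequence of counterexamples $(k,d,\varepsilon,\nu)$ with $k\to\infty$. Write $X=\mathbb E_\nu x_1$ and $R=\mathbb E_\nu r$. By reflection and (5), we may assume that
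$$X\ge0,\qquad R\ge1/2,\qquad X^2>m^2(2R-1).\tag{6}$$
We pass to subsequences freely, and all limits are taken along the sequence. Assume that $(d-k)/k\to p\in[1,\infty]$, and define
$$g(z)=g_p(z)=\Big(1+\frac{1-z^2}p\Big)^{-p},\qquad g_\infty(z)=e^{z^2-1},$$
with $g_p(z)=\infty$ for $z^2\ge p+1$. Note that $g_p(z)\ge e^{z^2-1}$ and $e^{-3/4}\le g(1/2)\le4/7$.

**Preliminary limits.** The densities of $T$ and $r$ are proportional to $(1-t^2)^{(k-3)/2}$ and $z^{k-1}(1-\rho^2z^2)^{(d-k-2)/2}$. Both are log-concave. Marginals of log-concave functions are log-concave [Pre73], so $G$ and $K$ are log-concave too. By (2) and Laplace's method, for fixed $\tau,z\in(0,1)$,
$$\frac1k\ln G(\tau)\to\frac12\ln(1-\tau^2),\qquad\frac1k\ln K(z)\to\frac12\ln\frac{z^2}{g(z)}.\tag{7}$$
Here $z^2/g(z)$ is strictly increasing on $(0,1]$. Since $e^{\varepsilon^*}=1+1/(2K(1/2))$,
$$\varepsilon^*/k\to c^*:=\tfrac12\ln\big(4g(1/2)\big).\tag{8}$$
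This holds along any sequence with $k\to\infty$ and $(d-k)/k\to p$, which gives the formula in Theorem 2.

Assume that $\varepsilon/k\to c\in[0,c^*]$. The equation $G(m)/m=\kappa$ and (7) give $m^2\to1-e^{-2c}\le9/16$. When concave functions converge to a differentiable limit, so do their derivatives. Using also that $-G'/G$ is increasing, we obtain
$$A:=-\frac{mG'(m)}{G(m)}\le\Big(\frac97+o(1)\Big)k,\qquad B:=\frac{K'(1/2)}{2K(1/2)}=\Big(1-\frac1{4+3/p}+o(1)\Big)k.\tag{9}$$
In particular, $3/4-o(1)\le B/k\le6/7+o(1)$.

**Step 1: either $R\to1$, or $R\to1/2$, $X\to0$ and $c=c^*$.** Let $s_1=\rho^2(r^2-x_1^2)$ and $s_2=1-\rho^2r^2$. The vector $(\rho^2x_1^2,s_1,s_2)$ is Dirichlet with parameters $(1/2,\alpha_1,\alpha_2)$, where $\alpha_1=(k-1)/2$ and $\alpha_2=(d-k)/2$. Put $\alpha=\alpha_1+\alpha_2$ and
$$I(x_1,r)=-\sum_{j=1}^2\alpha_j\ln(\alpha s_j/\alpha_j).$$
This function is convex on $\{|x_1|<r<1/\rho\}$. For fixed $\theta\in(0,1)$, Stirling's formula gives
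$$\mathbb Ee^{\theta I}=\frac{\Gamma(\alpha+\frac12)}{\Gamma((1-\theta)\alpha+\frac12)}\prod_{j=1}^2\Big(\frac{\alpha_j}\alpha\Big)^{\theta\alpha_j}\frac{\Gamma((1-\theta)\alpha_j)}{\Gamma(\alpha_j)}=O_\theta(1).$$
The density of $\nu$ is at most $e^\varepsilon$, so Jensen's inequality gives $\theta I(X,R)\le\ln\mathbb E_\nu e^{\theta I}\le\varepsilon+O_\theta(1)$. As $\theta$ is arbitrary, $\limsup I(X,R)/k\le c$. Now
$$\frac2kI(X,R)=-\Big(1-\frac1k\Big)\ln(R^2-X^2)+\ln g_{(d-k)/k}(\sqrt\omega R)+o(1).$$
It follows that $R$ is bounded, and that a limit point $(X_0,R_0)$ satisfies
$$g(R_0)\le e^{2c}(R_0^2-X_0^2).\tag{10}$$
By (6), $X_0^2\ge(1-e^{-2c})(2R_0-1)$. Substituting this in (10) gives
$$g(R_0)-2R_0+1\le e^{2c}(R_0-1)^2.$$

We have $g(1)=1$ and $g'(1)=2$. Also, $g$ is a power series in $z^2$ with positive coefficients. Hence
$$Q(z)=\frac{g(z)-2z+1}{(z-1)^2}=\int_0^1(1-t)\,g''\big(1+t(z-1)\big)\,dt$$
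is strictly increasing for $z>0$ wherever it is finite, and $Q(1/2)=4g(1/2)=e^{2c^*}$. If $R_0\ne1$, then $Q(R_0)\le e^{2c}\le Q(1/2)$. Since $R_0\ge1/2$, this forces $R_0=1/2$ and $c=c^*$. Then (10) gives $X_0=0$.

**Step 2: $R\to1$ is impossible.** We show that information about the length costs more in directional accuracy than it gains. Let $\nu$ have density $L/\mathbb EL$, and put $w(r)=\mathbb E[L\mid r]$. Log-concavity gives $G(m-mt/A)\le G(m)e^t$ for all real $t$. So by (3),
$$\mathbb E\big[(T-m+mt/A)L\mid r\big]\le m(e^t-1)+\frac{mt}A\le\frac mA(1+A)(e^t-1).$$
Choosing $e^t=w/(1+A)$ yields
$$\frac Am\,\mathbb E[(m-T)L\mid r]\ge w\ln\frac w{1+A}-w+1+A.\tag{11}$$

Define the size-biased expectation $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[r\,\cdot\,]$, and put $f=w/\tilde{\mathbb E}w$ and $\Delta=\tilde{\mathbb E}[f\ln f]$. Apply $\tilde{\mathbb E}$ to (11). The left side becomes $(A/m)(mR-X)\mathbb EL$. The right side can only decrease when the constant $1+A$ is replaced by $\tilde{\mathbb E}w=R\,\mathbb EL$. Therefore
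$$X\le mR(1-\Delta/A).\tag{12}$$

Let $\delta=1/R-1=\tilde{\mathbb E}[(f-1)/r]$, which tends to zero. We claim that
$$\Delta\ge(1-o(1))\,k\delta^2.\tag{13}$$
Given the claim, (9) implies $\Delta/A\ge(7/9-o(1))\delta^2\ge1-\sqrt{1-\delta^2}$ for large $k$. Then (12) gives $X\le mR\sqrt{1-\delta^2}=m\sqrt{2R-1}$, contradicting (6).

To prove (13), let $\varphi(r)=1/r$ for $r\ge1/4$, and extend $\varphi$ to $[0,1/4]$ by its quadratic Taylor polynomial at $1/4$. Then $0\le\varphi\le1/r$, and $\varphi'$ and $\varphi''$ are bounded. Write $\delta=\delta_1+\delta_2$ with $\delta_1=\tilde{\mathbb E}[(f-1)\varphi]$.

Since $f\le\lambda$, we have $\Delta\le\varepsilon$ and $\tilde{\mathbb E}(f-1)^2\le2\lambda\Delta$. By Cauchy–Schwarz,
$$\delta_2^2\le2\lambda\Delta\,\mathbb E\big[r^{-1}\mathbf 1\{r<1/4\}\big]\le e^{-\Omega(k)}\Delta.$$
For the last inequality, the expectation has the exponential rate given by (7) at $z=1/4$. That rate is strictly below $-c^*$, whereas $\lambda\le e^{(c^*+o(1))k}$. In particular $\delta_2\to0$, and so $\delta_1\to0$.

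Let $\Lambda(\theta)=\ln\tilde{\mathbb E}e^{\theta(\varphi-\tilde{\mathbb E}\varphi)}$. Then $\Lambda''(\theta)$ is the variance of $\varphi$ under the density proportional to $e^{-V}$, where
$$V(z)=-k\ln z-\tfrac{d-k-2}2\ln(1-\rho^2z^2)-\theta\varphi(z).$$
For any sequence $\theta=o(k)$,
$$V'(1)=o(k),\qquad V''(z)\ge\frac k{z^2}+\frac{(d-k-2)\rho^2}{1-\rho^2z^2}-o(k).$$
Thus $V''\ge k/3$ everywhere, and the density concentrates at $1$. Moreover, $V''(z)\ge(2-o(1))k$ when $z\to1$. The Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}\varphi\le\mathbb E[(\varphi')^2/V'']$ under such a density. As $\varphi'(1)=-1$, it gives $\Lambda''(\theta)\le(1+o(1))/(2k)$.

This holds for every sequence $\theta=o(k)$, hence uniformly between $0$ and $2k\delta_1$. The variational formula for relative entropy now gives
$$\Delta\ge2k\delta_1^2-\Lambda(2k\delta_1)\ge(1-o(1))k\delta_1^2.$$
Together with the bound on $\delta_2$, this proves (13).

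**Step 3: $R\to1/2$ is impossible.** Here $X\to0$ and $c=c^*$, so
$$\lim m^2=1-\frac1{4g(1/2)}\ge1-\frac{e^{3/4}}4>0.47.$$
Put $b=X/m$ and $a=b/m$, both of which tend to zero, and let
$$Z=ax_1-r+(1-b^2)/2.$$
By (6), $\mathbb E_\nu Z=(1+b^2)/2-R>0$, while $\mathbb EZ=-(1+b^2)/2$. So (3) and (5) imply
$$\mathbb EZ_+>\kappa(1+b^2)/2\ge K(1/2).\tag{14}$$

On the other hand, log-concavity gives $K(z)\le K(1/2)e^{B(2z-1)}$. Condition on $T$, and use $1-aT\le e^{-aT}$ and $(1-aT)^{-1}\le1+aT+2a^2T^2$. This gives
$$\mathbb EZ_+=\mathbb E\Big[(1-aT)\,K\Big(\frac{1-b^2}{2(1-aT)}\Big)\Big]\le K(1/2)\,e^{-Bb^2}\,\mathbb Ee^{\theta T+\eta T^2},$$
where $\theta=(B(1-b^2)-1)a\in[0,Ba]$ and $\eta=2Ba^2=o(k)$.

The standard bound $\mathbb Ee^{sT}\le e^{s^2/(2k)}$, averaged over $s\sim N(\theta,2\eta)$, yields
$$\mathbb Ee^{\theta T+\eta T^2}\le(1-2\eta/k)^{-1/2}\exp\Big(\frac{\theta^2}{2(k-2\eta)}\Big).$$
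Since $b=ma$, we conclude from (9) that
$$\ln\frac{\mathbb EZ_+}{K(1/2)}\le Ba^2\Big(-m^2+\frac B{2k}+o(1)\Big)\le Ba^2\Big(-0.47+\frac37+o(1)\Big)\le0.$$
This contradicts (14) and completes the proof. ∎

**Remark.** The threshold is also exact in the Gaussian limit. Let $k\ge k_0$ and $\gamma\sim N(0,I_k)$. For an $\varepsilon$-DP view $Y$ of $\gamma$, the trace of the Fisher information for the location at $0$ is $\mathbb E\|\mathbb E[\gamma\mid Y]\|^2$. Applying PrivUnit to $\gamma/\|\gamma\|$ maximizes this trace if and only if $\varepsilon$ is at most the value (1) for $r=\|\gamma\|/\mathbb E\|\gamma\|$.

Indeed, by (3), inequality (4) for all admissible laws is equivalent to
$$\mathbb E\big(bx_1/m-r+(1-b^2)/2\big)_+\le\kappa(1+b^2)/2\quad\text{for all }b,$$
and this passes to limits in $d$ and $\varepsilon$. The converse follows from the randomizer of Section 3.1 and Cauchy–Schwarz.

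## 4 The price of projecting

Without privacy, the linear estimate $\frac dkW^\top Wv$ has variance $(d-k)/k$. We now show that a private protocol must pay asymptotically half of this amount on top of the cost of privacy, and that for moderate $\varepsilon$ half suffices.

**Theorem 5.** *Let $2\le k<d$ and $\varepsilon>0$. The following hold with absolute implied constants.*

1. $\displaystyle\Big(1-\frac1{2k}\Big)\mathsf{OPT}+\frac{d-k-1/2}{2kn}\le\mathsf{OPT}_k\le\mathsf{OPT}+\frac{d-k+1/2}{(k-1/2)n}$.
2. *If $d\ge2k$, then* $\displaystyle\mathsf{OPT}_k\ge\mathsf{OPT}+\frac{d-k}{2kn}-O\Big(\frac d{k^2n}\Big)$.
3. *If $\varepsilon\le k^{2/3}$, then* $\displaystyle\mathsf{OPT}_k\le\mathsf{Err}_k\le\mathsf{OPT}+\frac{d-k}{2kn}+O\Big(\frac{(1+\varepsilon)d}{k^2n}\Big)$.

The proof rests on the following comparison of PrivUnit across dimensions.

**Proposition 6.** *For all $2\le k<d$ and $\varepsilon>0$,*
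$$\tfrac12(\rho^{-2}-1)\le n(\mathsf{Err}_k-\mathsf{OPT})\le\rho^{-2}-1.$$
*If $\varepsilon\le k^{2/3}$, the first inequality is tight up to an additive $O((1+\varepsilon)d/k^2)$.*

*Proof of Theorem 5.* By (2), $d/k\le\rho^{-2}\le d/(k-1/2)$. So both upper bounds follow from Proposition 6. Theorem 1 and Proposition 6 give
$$n\,\mathsf{OPT}_k\ge\omega(n\,\mathsf{Err}_k+1)-1\ge\omega\,n\,\mathsf{OPT}+\frac d{2k}+\frac\omega2-1,$$
which proves item 1.

Item 2 is trivial for bounded $k$, since $\mathsf{OPT}_k\ge\mathsf{OPT}$. For large $k$ and $\varepsilon\le\varepsilon^*$, it follows from Theorem 2 and Proposition 6, with no error term. For large $k$ and $\varepsilon>\varepsilon^*$, (7) and (8) give $m_k=\Omega(1)$. Hence $\mathsf{OPT}\le\mathsf{Err}_k=O(d/(kn))$, and item 1 implies item 2. ∎

*Proof of Proposition 6.* Let $a_k$ be the expected norm of a standard Gaussian in $\mathbb R^k$, so that $\rho=a_k/a_d$. Put $u_k=1/(a_km_k)$. Then
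$$n(\mathsf{Err}_k-\mathsf{OPT})=a_d^2(u_k^2-u_d^2).\tag{15}$$
Let $F_k(u)=\sqrt{2\pi}\,\mathbb E(ua_kT-1)_+$. The equation defining $m_k$ reads $F_k(u_k)=\sqrt{2\pi}\kappa$. For $\tau\ge0$,
$$a_k\,\mathbb E[T\mathbf 1\{T>\tau\}]=(1-\tau^2)_+^{(k-1)/2}/\sqrt{2\pi}.$$
It follows that
$$F_k'(u)=\big(1-(a_ku)^{-2}\big)_+^{(k-1)/2},\qquad\lim_{u\to\infty}(F_k(u)-u)=-\sqrt{\pi/2}.$$

Fix $t\in\{1/2,1\}$. Define $f_k(y)=F_k\big(\sqrt{y^2+t/a_k^2}\big)$ and $y_k=\sqrt{u_k^2-t/a_k^2}$, so that $f_k(y_k)=f_d(y_d)>0$. The difference $f_k-f_d$ vanishes at $0$ and at $\infty$. If its derivative changes sign only once, the difference therefore has constant sign. With $s=1/y^2$,
$$f_k'(y)=\Big(1-\frac{(1-t)s}{a_k^2}\Big)_+^{(k-1)/2}\Big(1+\frac{ts}{a_k^2}\Big)^{-k/2}=:e^{-\psi_k(s)}.$$

Take $t=1$. Then $\psi_k'(s)=k/(2(a_k^2+s))$, so $\psi_k'-\psi_d'$ has the sign of $ka_d^2-da_k^2-(d-k)s$. The constant term is positive because $\rho^2<k/d$. So $\psi_k-\psi_d$ is first positive and then negative as $s$ grows. Equivalently, $f_k'-f_d'$ is first positive and then negative as $y$ grows. Thus $f_k\ge f_d$ and $y_k\le y_d$. By (15), this is the upper bound.

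Take $t=1/2$, and put $\delta_k=1/(2a_k^2)$ and $b_k=(2k-1)\delta_k$. For $s<1/\delta_k$,
$$\psi_k'(s)=\frac{b_k-\delta_k^2s}{2(1-\delta_k^2s^2)}.$$
On clearing denominators the cubic terms cancel, and $\psi_k'-\psi_d'$ has the sign of
$$(b_k-b_d)-(\delta_k^2-\delta_d^2)s+(b_d\delta_k^2-b_k\delta_d^2)s^2.$$
We have $\delta_k>\delta_d$, and $b_k<b_d$ by Lemma 9. The coefficients thus have signs $-,-,+$, so $\psi_k-\psi_d$ is first negative and then positive. For $s\ge1/\delta_k$ we have $f_k'=0\le f_d'$. Hence $f_k\le f_d$ and $y_k\ge y_d$. By (15), this is the lower bound.

The slack in the lower bound is $a_d^2(y_k^2-y_d^2)$, and Lemma 10 bounds it as claimed. ∎

## 5 Tight additive error for Fast ProjUnit

Let $d$ be a power of two and let $W_i=\sqrt{d/k}\,S_iHD_i$. Here $H$ is the normalized Hadamard matrix, $D_i$ is a diagonal matrix of random signs, and the independent matrices $S_i$ each sample $k$ coordinates without replacement. The $D_i$ may be independent, as in [AFNNT23, Section 2.2], or all equal, as in [AFNNT23, Section 3].

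Clients compute $u_i$ and $y_i$ as in Algorithm 1, with $u_i$ uniformly random if $W_iv_i=0$. The server returns $\hat\mu=\frac1{nm}\sum_iW_i^\top y_i$.

**Theorem 7.** *Let $2\le k\le d/2$. In both variants, the error of $\hat\mu$ is at most*
$$\mathsf{OPT}_k+\frac3{kn}+O\Big(\frac1{k^2}\Big).$$
*Conversely, for every $n$ and every real $c$, the error of $c\hat\mu$ is at least $1/(48k)^2$.*

The second statement answers the rescaling question of [AFNNT23, Appendix B.2] in the negative. The first follows from a bound on the bias conditional on the signs.

**Proposition 8.** *For a unit vector $v$, let $\beta(D)=\mathbb E[W^\top u\mid D]-v$. Then $\mathbb E\|\beta(D)\|^2=O(1/k^2)$.*

In both proofs we write
$$z=HDv,\qquad\xi_j=dz_j^2,\qquad N=\frac1d\sum_j\xi_j^2,\qquad q=\|Wv\|.$$
The $\xi_j$ average to $1$, and $q^2$ is the average of $k$ of them sampled without replacement. By Khintchine's inequality, every fixed moment of $\xi_j$ and of $N$ is $O(1)$, and $\mathbb EN\le3$.

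*Proof of Theorem 7.* We have $\mathbb Eq^2=1$ and $\mathbb E(q-1)^2\le\operatorname{Var}(q^2)\le3/k$. Hence, by Theorem 1,
$$\mathbb E\|W^\top y/m-v\|^2=\frac d{km^2}-1+\mathbb E(q-1)^2\le n\,\mathsf{OPT}_k+\frac3k.$$
Given all the signs, the clients' estimates are independent. Their conditional variances contribute at most $\mathsf{OPT}_k+3/(kn)$ to the error. By convexity and Proposition 8, the squared conditional bias contributes $O(1/k^2)$.

For the converse, give every client the same input $v$, so that $\langle\mathbb E\hat\mu,v\rangle=\mathbb Eq$. For $v=e_1$ we have $q=1$. For the familiar bad input $v=(e_1+e_2)/\sqrt2$ (see, e.g., [BKMPV26]), half of the $\xi_j$ are $0$ and half are $2$. Then $q\le\sqrt2$ and $\operatorname{Var}(q^2)=\frac{d-k}{k(d-1)}\ge\frac1{2k}$. So
$$1-\mathbb Eq=\frac12\mathbb E(q-1)^2\ge\frac{\operatorname{Var}(q^2)}{2(1+\sqrt2)^2}\ge\frac1{24k}.$$
Whatever $c$ is, the bias of $c\hat\mu$ is at least $1/(48k)$ on one of these two inputs. ∎

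*Proof of Proposition 8.* Fix $D$, and let $\mathbb E_j$ and $\mathbb P_j$ condition on coordinate $j$ being sampled. The $j$th coordinate of $HD\beta$ is $z_j\mathbb E_j[1/q-1]$, interpreted as $0$ if $z_j=0$. We have
$$\mathbb E_jq^2=1+\frac{(\xi_j-1)(d-k)}{k(d-1)}\ge\frac12,\qquad\operatorname{Var}_j(q^2)\le\frac Nk,\qquad\mathbb P_j(q<1/2)\le e^{-k/(32N)}.$$
The last two bounds use Hoeffding's theorem that a convex function of a sample sum has no larger expectation without replacement than with replacement [Hoe63, Theorem 4]. The $k-1$ random summands of $q^2$ are nonnegative, and their second moments total at most $N/k$. The tail bound is then the Chernoff bound obtained from $e^{-t}\le1-t+t^2/2$ for $t\ge0$.

For all $q>0$,
$$0\le\frac1q-1+\frac{q^2-1}2=\frac{(q-1)^2(q+2)}{2q}\le2(q^2-1)^2+\frac{\mathbf 1\{q<1/2\}}q.$$
When $j$ is sampled, $|z_j|/q\le\sqrt{k/d}$. Using $e^{-t}\le t^{-2}$, we obtain
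$$|(HD\beta)_j|\le|z_j|\Big(\frac{1+\xi_j}{2k}+\frac{2N}k+\frac{2(1+\xi_j)^2}{k^2}\Big)+\sqrt{\frac kd}\Big(\frac{32N}k\Big)^2.$$
Squaring and summing gives
$$\|\beta\|^2\le\frac C{k^2}\Big(\frac1d\sum_j\xi_j(1+\xi_j)^4+N^2+N^4\Big),$$
and the expression in parentheses has expectation $O(1)$. ∎

**Remark.** Proposition 8 does not involve the inner randomizer. It therefore also replaces $O(\log^2d/k)$ by $O(1/k^2)$ in the guarantees of [AFNNT23] for PrivUnitG, with no change in running time or communication.

## References

- [AFNNT23] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar. Fast optimal locally private mean estimation via random projections. arXiv:2306.04444.
- [AFT22] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML 2022.
- [BCO20] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.
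- [BDFKR18] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, R. Rogers. Protection against reconstruction and its applications in private federated learning. arXiv:1812.00984.
- [BKMPV26] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, S. Vargaftik. Quantizing with randomized Hadamard transforms: efficient heuristic now proven. arXiv:2605.06014.
- [BKMR14] F. Bellini, B. Klar, A. Müller, E. Rosazza Gianin. Generalized quantiles as risk measures. Insurance Math. Econom. 54, 2014.
- [BL76] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22, 1976.
- [CKO20] W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. arXiv:2007.11707.
- [DR19] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.
- [Exa27] Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.
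- [FT21] V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML 2021.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.
- [ICOWN23] B. Isik, W.-N. Chen, A. Özgür, T. Weissman, A. No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. arXiv:2306.04924.
- [KOV16] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR 17, 2016.
- [KS24] N. P. Kalinin, L. Steinberger. Efficient estimation of a Gaussian mean with local differential privacy. arXiv:2402.04840.
- [Pre73] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.
- [SCBKT22] A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, L. Theis. Optimal compression of locally differentially private mechanisms. arXiv:2111.00092.

## Appendix A: Helper lemmas

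**Lemma 9.** *The sequence $b_k=(k-1/2)/a_k^2$ is strictly increasing, and $1-1/(4k^2)\le b_k\le1$. Consequently (2) holds.*

*Proof.* This is a classical Wallis-type estimate. From $a_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$ we get $a_ka_{k+1}=k$ and $b_k\to1$. Hence $b_kb_{k+1}=1-1/(4k^2)=:e^{-h_k}$, and
$$-\ln b_k=\sum_{j\ge0}(-1)^jh_{k+j}.$$
The sequence $h_k$ is positive, decreasing and strictly convex. So this alternating sum lies in $[0,h_k]$ and is strictly decreasing in $k$.

Finally, $\rho^2=a_k^2/a_d^2\ge(k-1/2)/d$, and $\rho^2\le\mathbb E\|Pv\|^2=k/d$. ∎

**Lemma 10.** *In the notation of the proof of Proposition 6 with $t=1/2$, if $\varepsilon\le k^{2/3}$ then $y_k^2-y_d^2=O((1+\varepsilon)/k^2)$.*

*Proof.* For $k<8$ this follows from the upper bound already proved in Proposition 6, so assume $k\ge8$. Let $\gamma$ be a standard normal variable. As $d\to\infty$, $f_d$ increases to
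$$f_\infty(y)=\sqrt{2\pi}\,\mathbb E(y\gamma-1)_+=\int_0^ye^{-1/(2z^2)}\,dz.$$
Let $y_\infty=1/M$ solve $f_\infty(y)=\sqrt{2\pi}\kappa$. Then $y_\infty\le y_d$. By (3), $M$ is the mean of $\gamma$ under a law whose density relative to the Gaussian is at most $e^\varepsilon$. Jensen's inequality gives $e^{M^2}\le e^\varepsilon\,\mathbb Ee^{M\gamma}$, and so $M^2\le2\varepsilon\le2k^{2/3}\le k$.

We have $\psi_k(s)=(k-1)\operatorname{artanh}(\delta_ks)+\frac12\ln(1+\delta_ks)$. Taylor's theorem and Lemma 9 give
$$\psi_k(s)\le\frac s2+\frac{Cs^3}{k^2}\quad(s\le k),\qquad\psi_k(s)\ge\frac s2-\frac{Cs}{k^2}\quad(s\le1).$$
Taking $C\ge1$, the first bound implies $f_\infty'(y)-f_k'(y)\le Cy^{-6}f_\infty'(y)/k^2$ for all $y>0$. If $M\ge1$, integrate this over $(0,y_\infty)$. If $M<1$, use the second bound on $(y_\infty,\infty)$, together with $f_\infty-f_k\to0$ at infinity. In both cases,
$$f_k(y_k)-f_k(y_\infty)=f_\infty(y_\infty)-f_k(y_\infty)=O\Big(\frac{(M+M^3)e^{-M^2/2}}{k^2}\Big).$$

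The function $f_k$ is convex because $\psi_k$ is increasing. Also $f_k'(y_\infty)=\Omega(e^{-M^2/2})$, because $M^6\le8k^2$. Thus $y_k-y_\infty=O((M+M^3)/k^2)$, and
$$y_k^2-y_d^2\le y_k^2-y_\infty^2=O\big((1+M^2)/k^2\big)=O\big((1+\varepsilon)/k^2\big).\qquad∎$$
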